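# Deciding the Recurrent Sign Patterns of Linear Recurrence Sequences for Almost All Angles

Claude

*Autonomous unpublished manuscript*

**Abstract.** The signs of a simple linear recurrence sequence form an almost periodic word. When characteristic roots are repeated this can fail, and even Ultimate Positivity is open from order six. We study recurrences of arbitrary order and multiplicity whose roots have typical arguments. We fix algebraic coefficients and moduli in the exponential-polynomial form, together with the multiplicative relations among the normalised roots, and let the remaining angles vary. For Lebesgue-almost every choice of angles, we prove that a finite sign pattern occurs infinitely often if and only if an associated series of volumes diverges, and we show how to decide divergence. In particular, a single algorithm decides Ultimate Positivity at every order for almost all angles. In the same setting we decide whether the signs are almost periodic and, when they are, we decide every prefix-independent ω-regular property from approximations to the angles. The results extend to linear loops with semi-algebraic predicates. The exceptional null set could contain the angles of rational sequences, so Ultimate Positivity over the rationals remains open.

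## 1 Introduction

By the Skolem–Mahler–Lech theorem, the zeros of a linear recurrence sequence (LRS) form an ultimately periodic set. Program analysis calls for an equally clear picture of the signs, since any polynomial test on the variables of a linear loop asks for the sign of an LRS. The *sign description* of a real LRS $\langle u_n\rangle$ is the word $\langle \operatorname{sgn}u_n\rangle$ over $\{-,0,+\}$. We say that a finite pattern *recurs* if it occurs in this word infinitely often.

Almagor, Karimov, Kelmendi, Ouaknine and Worrell [2] obtained such a picture for *simple* LRS, those without repeated characteristic roots. For these, every recurrent pattern occurs with bounded gaps; that is, the sign description is *almost periodic*. They computed the recurrent patterns and used them to decide prefix-independent ω-regular properties. They also showed that almost periodicity fails for the non-simple sequence

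$$u_n=1-n+n\cos 2\pi n\theta .$$

This leaves two questions. Which patterns recur in a general LRS? And which LRS have almost periodic signs?

For the one-letter pattern "$-$", the first question is the Ultimate Positivity Problem. Ouaknine and Worrell [17] showed that deciding it at order six would allow one to compute Diophantine approximation constants of certain transcendental angles. Their obstruction concerns the arithmetic of individual angles. It does not say whether a decision procedure exists once the angles are assumed to behave typically. We show that one does.

Write $\mathbb T=\mathbb R/\mathbb Z$ and $e(x)=e^{2\pi \mathbf i x}$. A *family* of LRS is a real-valued expression

$$u_n(\theta)=\sum_i C_i(n)\,\Lambda_i^n\,e(n\,k_i\cdot\theta),\qquad \theta\in\mathbb T^r. \tag{1}$$

Here the $C_i$ are polynomials with algebraic coefficients, each $\Lambda_i$ is a positive algebraic number times a root of unity, and $k_i\in\mathbb Z^r$. Only the angles $\theta$ vary. Every rational LRS belongs to a naturally associated family (Section 2). We write $\sigma(\theta)$ for the sign description of $\langle u_n(\theta)\rangle$.

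**Theorem 1.1.** *There is an algorithm that takes a family and a letter $a\in\{-,0,+\}$, and outputs either "finite" or a rational $\beta\in[0,1]$, with the following meaning. In the first case, $a$ occurs finitely often in $\sigma(\theta)$ for almost every $\theta$. In the second, there are $c>0$ and $k\in\mathbb N$ with $(\beta,k)\ne(0,0)$ such that, for almost every $\theta$,*

$$\#\{n\le N:\sigma_n(\theta)=a\}\sim c\,N^{\beta}(\log N)^k .$$

*In particular, either almost every member of a family is ultimately positive or almost none is, and we can decide which.*

For longer patterns the answer depends on $\theta$. Our main result is that, up to a null set, it does so in a computable semi-algebraic way.

**Theorem 1.2.** *Given a family and a finite pattern $w$, we can compute a semi-algebraic set $D_w\subseteq\mathbb T^r$ such that, for almost every $\theta$, the pattern $w$ recurs in $\sigma(\theta)$ if and only if $\theta\in D_w$.*

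As an illustration, consider

$$u_n(\theta)=n\,(\cos 2\pi n\theta_1+2\cos 2\pi n\theta_2)^2-1 .$$

This is negative when $n\theta$ is within about $n^{-1/2}$ of a smooth curve $\Gamma\subset\mathbb T^2$. For almost every $\theta$, the number of negative terms up to index $N$ has order $\sqrt N$. The pattern "$--$" recurs exactly when $\Gamma$ meets $\Gamma-\theta$, and "$---$" does not recur.

The last theorem answers the second question, again for almost all angles.

**Theorem 1.3.** *For every family, $\sigma(\theta)$ is almost periodic either for almost every $\theta$ or for almost no $\theta$, and we can decide which. In the first case there is an algorithm that, given a prefix-independent ω-regular language $\mathcal L$ and an oracle for rational approximations to $\theta$, halts for almost every $\theta$ and decides whether $\sigma(\theta)\in\mathcal L$.*

Varying the angles does not remove the hard instances. These are the sequences whose leading term, viewed as a function on the torus, touches zero, so that lower-order terms matter. A generic perturbation of the initial values destroys this tangency, but every member of a family shares it. For example, the sequences $c\sin 2\pi n\theta-n(1-\cos2\pi n\theta)$ behind the hardness result of [17] form a family for each rational $c$.

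On the other hand, only countably many members of a family have algebraic roots, and our theorems say nothing about any one of them. For rational LRS they supply a candidate algorithm, whose correctness we state as a conjecture in Section 6.

**Related Work.** Ultimate Positivity is decidable up to order five [17] and for simple LRS [18]. Recent preprints give decision procedures for the Skolem Problem [22] and for Positivity of simple LRS [12, 22]. Together with [13], the latter yield full ω-regular model checking for diagonalisable loops. These results do not cover repeated dominant roots, where the competing terms differ only by polynomial factors.

For general LRS, Bell and Gerhold [3] proved that the positivity set has a density, and Kelmendi [14] showed how to approximate it and decide whether it is zero. Theorem 1.1 describes the density-zero case for almost all angles. Sign descriptions of non-simple LRS also appear in [5]. Vahanwala [20] proves almost periodicity and decidability for some classes with few dominant roots. Robust forms of Ultimate Positivity, in which the input is perturbed, are treated in [1, 16].

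Theorem 1.1 is a relative of the theorems of Khintchine, Gallagher and Schmidt in metric Diophantine approximation; see [11, 19]. Its overlap estimate is classical in form, and balls with moving centres are treated by Michaud and Ramírez [15]. Our main technical contribution is Theorem 4.1. There the target that $n\theta$ must hit itself depends on $\theta$, so the classical estimate does not apply. Its proof uses the standard local second-moment method; see [4].

**Organisation.** Section 2 reduces sign descriptions to codings of rotations and sketches the proofs. Sections 3, 4 and 5 prove Theorems 1.1, 1.2 and 1.3 respectively. Section 6 shows that exceptional angles exist, and Section 7 treats linear loops. The facts about semi-algebraic sets that we use, labelled (S1)–(S7), are collected in Appendix A.

## 2 Sign descriptions of families

We identify $\mathbb T^r$ with a subset of $\mathbb C^r$ by applying $e$ to each coordinate. This gives meaning to semi-algebraic subsets of $\mathbb T^r$, and makes the group operations semi-algebraic. Haar probability measure is written $\operatorname{vol}$. For an integer $n\neq0$, the map $\theta\mapsto n\theta$ preserves it. We write $\|x\|$ for the distance from $x$ to the nearest integer, and $X\ll Y$ for $X=O(Y)$.

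In (1) we assume that $r\geq1$ and that the triples $(C_i,\Lambda_i,k_i)$ are permuted by $(C,\Lambda,k)\mapsto(\bar C,\bar\Lambda,-k)$.

To place a real algebraic LRS in a family, consider the group generated by its normalised roots $\lambda/|\lambda|$. It is the product of a finite group and a free abelian group with some basis $e(\theta_1^*),\dots,e(\theta_r^*)$. Such a basis is computable from Masser's bound on multiplicative relations; see [2, Appendix A]. Each root has the form $\Lambda_i\,e(k_i\cdot\theta^*)$, and so the sequence is the member $\theta=\theta^*$ of a family. (If $r=0$, its sign description is ultimately periodic.)

### 2.1 Moving partitions

**Definition 2.1.** Let $G=(\mathbb Z/P)\times\mathbb T^r$ and let $\Sigma$ be a finite alphabet. A *moving partition* consists of a semi-algebraic map $\chi:[1,\infty)\times G\to\Sigma$ and disjoint open semi-algebraic sets $U^a\subseteq G$ for $a\in\Sigma$, all defined over the algebraic numbers, such that:

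- the union of the $U^a$ has full measure;
- on each compact subset of $U^a$, we have $\chi(t,\cdot)=a$ for all large $t$.

Its *coding* at $\theta$ is the word $\langle\chi(n,n\gamma)\rangle_{n\geq 1}$, where $\gamma=(1,\theta)\in G$.

**Lemma 2.2.** *From a family we can compute a moving partition whose coding, for almost every $\theta$, differs from $\sigma(\theta)$ in finitely many positions.*

*Proof.* Choose $P$ such that all $\Lambda_i^P$ are positive, and group the terms of (1) by modulus. For $n\equiv\ell\pmod P$ this gives

$$u_n(\theta)=\sum_\rho\rho^nF_{\ell,\rho}(n,n\theta),$$

where $F_{\ell,\rho}(t,x)$ is a polynomial in $t$ whose coefficients are real trigonometric polynomials. Let $F_\ell$ be the non-zero $F_{\ell,\rho}$ with largest $\rho$, and let $f_\ell(x)$ be its leading coefficient in $t$. If there is no such $\rho$, set $F_\ell=f_\ell=0$. Define

$$\chi(t,(\ell,x))=\operatorname{sgn}F_\ell(t,x),\qquad U^{\pm}=\{(\ell,x):\pm f_\ell(x)>0\},\qquad U^0=\{(\ell,x):f_\ell\equiv0\}.$$

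This is a moving partition.

Suppose $F_\ell\ne0$. There is $\tau<1$ such that, for large $n\equiv\ell$, the two words can differ at $n$ only if $|F_\ell(n,n\theta)|\le\tau^n$.

Now let $F$ be a Laurent polynomial of bounded degree in $e(x_1),\dots,e(x_r)$ whose lexicographically leading coefficient is bounded away from zero. Then $\operatorname{vol}\{|F|\le\eta\}\ll\eta^\kappa$ for some fixed $\kappa>0$. For $r=1$ this follows by factoring $F$. For larger $r$, apply induction to the set where the leading coefficient in $x_1$ has modulus at most $\sqrt\eta$, and factor in $x_1$ elsewhere.

This estimate applies to $F_\ell(n,\cdot)$ for large $n$. The angles that give a difference at position $n$ therefore have exponentially small measure, and the Borel–Cantelli lemma completes the proof. ∎

All three theorems are unaffected by finitely many changes of letters. From now on, $\sigma(\theta)$ denotes the coding of an arbitrary moving partition.

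### 2.2 Proof sketch

**(a)** A letter occurs at position $n$ when $n\theta$ lies in a semi-algebraic target $A_n$. We show that the number of visits is governed by $\sum\operatorname{vol}A_n$. Volume is not first-order definable, so we replace it by a definable *width* with the same polynomial rate of decay.

**(b)** A pattern occurs at position $n$ when $n\theta$ lies in an intersection $\bigcap_j(A_n^j-j\theta)$, which moves with $\theta$. We shift the index so that the thinnest constraint has $j=0$. Suppose the two thinnest constraints have thickness $\varepsilon\le\varepsilon'$. Then the target can be treated as fixed on cubes of angles of side $\varepsilon'$. Divergence forces $\varepsilon\varepsilon'\gg1/n$, which makes these cubes just large enough for a second-moment argument.

**(c)** Almost periodicity fails if some letter $a$ keeps being produced far from $U^a$. For almost every $\theta$ this is the only obstruction, because the translates of the boundaries by multiples of $\theta$ are transverse. Part (a) decides whether the obstruction arises.

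## 3 Recurrent letters

### 3.1 A definable substitute for volume

We define the *width* $\operatorname{wd}(A)\in[0,1]$ of a set $A\subseteq\mathbb T^r$ by recursion on $r$. For $r=0$ it is $1$ if $A\neq\emptyset$ and $0$ otherwise. For $r\ge1$, let $A_y\subseteq\mathbb T^{r-1}$ be the fibre over $y\in\mathbb T$. Then $\operatorname{wd}(A)$ is the supremum of the products $\varepsilon s$, with $\varepsilon,s\in[0,1]$, such that

$$\exists y_0\ \forall y\ \big(|e(y)-e(y_0)|\le\varepsilon\ \Rightarrow\ \operatorname{wd}(A_y)\ge s\big).$$

Width is monotone and invariant under translation. In a semi-algebraic family of sets it is a semi-algebraic function of the parameters, and by (S1) a formula for it can be computed.

**Lemma 3.1.** *For $A$ in a fixed semi-algebraic family and fixed $\kappa\in(0,1)$,*

$$\operatorname{wd}(A)\ll\operatorname{vol}(A)\ll\operatorname{wd}(A)^{1-\kappa}.$$

*Proof.* We use induction on $r$. The lower bound follows from Fubini's theorem.

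For the upper bound, put $W=\operatorname{wd}(A)$. By (S2), the set $\{y:\operatorname{wd}(A_y)\ge s\}$ consists of $O(1)$ arcs. Each has length $O(W/s)$ by the definition of $W$. Hence

$$\operatorname{vol}(A)\ll\int_{\mathbb T}\operatorname{wd}(A_y)^{1-\kappa}\,dy\ll\int_0^1s^{-\kappa}\min(1,W/s)\,ds\ll W^{1-\kappa}.\qquad∎$$

Call a one-parameter semi-algebraic family $(A_t)$ *divergent* if

$$\exists c>0\ \exists t_0\ \forall t\ge t_0:\quad t\cdot\operatorname{wd}(A_t)\ge c. \tag{2}$$

By (S3), $\operatorname{wd}(A_t)$ is eventually zero or asymptotic to $ct^{-\alpha}$ with $\alpha$ rational. Lemma 3.1 therefore gives a gap.

**Corollary 3.2.** *If $(A_t)$ is divergent, then $\operatorname{vol}A_t\gg1/t$ for large $t$. Otherwise $\operatorname{vol}A_t\ll t^{-1-\kappa}$ for some $\kappa>0$. In particular, (2) is equivalent to $\sum_n\operatorname{vol}A_n=\infty$.*

### 3.2 Targets that do not depend on the angles

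Fix a residue class $\mathcal N=\{n\geq1:n\equiv\ell \pmod P\}$.

**Theorem 3.3.** *Let $(A_t)$ be a semi-algebraic family of subsets of $\mathbb T^r$. If it is not divergent, then for almost every $\theta$ only finitely many $n$ satisfy $n\theta\in A_n$. If it is divergent, then for almost every $\theta$,*

$$\#\{n\in\mathcal N:\ n\le N,\ n\theta\in A_n\}\sim\sum_{n\in\mathcal N,\ n\le N}\operatorname{vol}A_n .$$

*Proof.* Put $E_n=\{\theta:n\theta\in A_n\}$ and $v_n=\operatorname{vol}E_n=\operatorname{vol}A_n$. The first claim is the Borel–Cantelli lemma.

For the second, let $m<n$ and $g=\gcd(m,n)$. Conditioned on $n\theta$, the point $m\theta$ is uniformly distributed on a translate of the grid of mesh $g/n$. The proportion of such a grid that lies in $A_m$ is $v_m+O(g/n)$. To see this, replace the discrete average by the continuous one in each coordinate in turn, using that a coordinate line meets $A_m$ in $O(1)$ arcs (compare [8]). Thus

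$$\operatorname{vol}(E_m\cap E_n)\le v_mv_n+O\big(v_n\gcd(m,n)/n\big).$$

We have $\sum_{m\le n}\gcd(m,n)\le n\,\tau(n)$, where $\tau$ is the divisor function. So, for any finite index set $I$, the variance of $\sum_{n\in I}\mathbf 1_{E_n}$ is $O(\sum_{n\in I}v_n\tau(n))$.

The Gál–Koksma lemma [11, Lemma 1.5] converts this into a pointwise estimate. For any fixed set of indices and almost every $\theta$,

$$\sum_{n\le N}\mathbf 1_{E_n}(\theta)=\sum_{n\le N}v_n+O\big((1+\Phi(N))^{0.51}\big),\qquad\Phi(N)=\sum_{n\le N}v_n\tau(n), \tag{3}$$

where all sums are restricted to that set.

By (S6) and Corollary 3.2, $v_n\sim cn^{-\alpha}(\log n)^k$ with $\alpha\le1$ and $k\in\mathbb N$. Partial summation gives $\Phi(N)\ll\log N\sum_{n\le N}v_n$. So (3), applied to $\mathcal N$, proves the claim unless $\alpha=1$ and $k=0$.

In that case, call $n$ *exceptional* if $\tau(n)>(\log n)^{0.9}$. On the remaining indices, $\Phi(N)\ll(\log N)^{1.9}$, so the error in (3) is $o(\log N)$. An Euler product gives $\sum_{n\le N}\tau(n)^{1/2}/n\ll(\log N)^{\sqrt2}$. Since $\sqrt2<1.43$, it follows that

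$$\sum_{n\ge2\text{ exceptional}}\frac{v_n}{(\log n)^{0.98}}\ll\sum_{n\geq2}\frac{\tau(n)^{1/2}}{n(\log n)^{1.43}}<\infty .$$

The same series with $\mathbf 1_{E_n}(\theta)$ in place of $v_n$ then converges almost everywhere. Hence the exceptional indices contribute $O((\log N)^{0.98})$ to both sides of the claimed asymptotic formula, whose main term has order $\log N$. ∎

*Proof of Theorem 1.1.* For each residue $\ell$, apply Theorem 3.3 to $A_t=\{x:\chi(t,(\ell,x))=a\}$. Condition (2) is decidable by (S1). If it fails for every $\ell$, output "finite".

Otherwise, for each divergent class, search for the rational $\alpha$ such that $t^\alpha\operatorname{wd}(A_t)$ has a finite non-zero limit. By Lemma 3.1 this is also the exponent of $t$ in the asymptotic formula (S6) for the volume. Output $\beta=1-\alpha$ for the least such $\alpha$. Summing (S6) over $n\le N$ gives the stated form of the count. ∎

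## 4 Recurrent patterns

Let $J\subset\mathbb Z$ be a finite set of *offsets*. For each $j\in J$, let $(A^j_t)$ be a semi-algebraic family of subsets of $\mathbb T^r$. Put

$$\Omega_t(\theta)=\{x\in\mathbb T^r:\ x+j\theta\in A_t^j\text{ for all }j\in J\}.$$

**Theorem 4.1.** *For almost every $\theta$, there are infinitely many $n\in\mathcal N$ with $n\theta\in\Omega_n(\theta)$ if and only if $\sum_n\operatorname{vol}\Omega_n(\theta)=\infty$.*

*Proof of Theorem 1.2 from Theorem 4.1.* Let $w=w_0\cdots w_L$. For each residue $\ell$, take $J=\{0,\dots,L\}$ and

$$A_t^j=\{x:\chi(t+j,(\ell+j,x))=w_j\}.$$

Then $w$ occurs at a position $n\equiv\ell$ exactly when $n\theta\in\Omega_n(\theta)$. Condition (2) for $\Omega_t(\theta)$ is a first-order condition on $\theta$. Let $D_w$ be the set of angles that satisfy it for some $\ell$. ∎

We turn to Theorem 4.1. By adding an offset with target $\mathbb T^r$ if necessary, we may assume $|J|\ge2$. We may also replace each $A_t^j$ by its interior. This changes no volume, and for almost every $\theta$ it changes no visit with $n$ large.

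The *depth* of a point is

$$d_t^j(x)=\min\big(1,\operatorname{dist}(x,\mathbb T^r\setminus A_t^j)\big),$$

with distance measured in $\mathbb C^r$. Depth is semi-algebraic and uniformly Lipschitz. A point of depth $\eta\in(0,1)$ lies at distance $\eta$ from the boundary. If $d_t^j$ is differentiable at such a point, its gradient agrees with that of the distance to a nearest boundary point, and so has norm between $\sqrt3\pi$ and $2\pi$.

### 4.1 The convergent case

By (S3) and (S7), it suffices to treat a cube $O$ of angles on which $\operatorname{wd}\Omega_t(\theta)\le t^{-1-1/K}$ for all $t\geq K$. By Lemma 3.1, $\operatorname{vol}\Omega_t(\theta)\ll t^{-1-\kappa}$ uniformly on $O$, for some $\kappa>0$.

We bound the measure of the set of $\theta\in O$ with $n\theta\in\Omega_n(\theta)$. Fix a large constant $C$, and call the offset $j$ *shallow* if $d_n^j((n+j)\theta)\le C/n$. For $i\in J$, cut $\mathbb T^r$ into cubes $Q$ of side $1/(n+i)$. As $\theta$ ranges over one such cube, $y=(n+i)\theta$ is uniformly distributed on $\mathbb T^r$.

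*Suppose that no offset other than $i$ is shallow.* Fix $\theta'\in Q\cap O$. The point $y+(j-i)\theta'$ is within $O(1/n)$ of $(n+j)\theta$, and equals it when $j=i$. If $C$ is large enough, it therefore lies in $A_n^j$ for every $j$. So $y\in\Omega_n(\theta')+i\theta'$. Summing over $Q$, these angles have measure $O(n^{-1-\kappa})$.

*Suppose that two offsets $i\ne j$ are shallow.* Let $T^i$ and $T^j$ be the neighbourhoods of $\partial A_n^i$ and $\partial A_n^j$ of a suitable radius $O(1/n)$. Then $y\in T^i$, and $y+(j-i)\theta'\in T^j$ for every $\theta'\in Q$. Averaging over $\theta'$ and summing over $Q$ bounds the measure of these angles by

$$\iint\mathbf 1_{T^i}(y)\,\mathbf 1_{T^j}(y+(j-i)\theta')\,dy\,d\theta'=\operatorname{vol}T^i\cdot\operatorname{vol}T^j\ll n^{-2},$$

using (S5).

Both bounds are summable, so the Borel–Cantelli lemma proves this half of the theorem.

### 4.2 Two constraints are transverse

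Let $d_t$ and $d'_t$ be the depth functions of two semi-algebraic families of open sets, and let $j\ne0$ be an integer.

**Lemma 4.2.** *For almost every $\theta$ there is $K$ with the following property. Suppose that $t\ge K$, that $d_t(x)$ and $d'_t(x+j\theta)$ lie in $(0,1/K)$, and that both functions are differentiable at these points. Then*

$$|\nabla d_t(x)\wedge\nabla d'_t(x+j\theta)|\ge1/K .$$

*Proof.* Consider the points $x$ at which both depths lie in $(0,1)$ and are differentiable. Let $\varphi(t,\theta)$ be the infimum, over these points, of the largest of the two depths and the norm of the wedge product. Put $\varphi=1$ if there is no such point. The function $\varphi$ is semi-algebraic, and we must show that its limit as $t\to\infty$ is positive for almost every $\theta$.

Suppose not. By (S3) and (S7), there are a cube $O$ and $\kappa>0$ with $\varphi(t,\theta)<t^{-\kappa}$ on $O$ for all large $t$. By (S4), choose a witness $x_t(\theta)$ semi-algebraically.

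A function in a fixed semi-algebraic family is monotone on each of $O(1)$ pieces of every coordinate line. The integral over $O$ of the norm of its gradient is therefore at most a constant times its oscillation. Apply this to the real coordinates of $x_t(\theta)$ in $\mathbb C^r$, and to the functions

$$\theta\mapsto d_t(x_t(\theta)),\qquad\theta\mapsto d'_t(x_t(\theta)+j\theta),$$

whose oscillation is at most $t^{-\kappa}$. By Markov's inequality, there is $\theta\in O$ at which the Jacobian matrix $X$ of $x_t$ is $O(1)$ and these two functions have gradient $O(t^{-\kappa})$.

Let $\xi$ and $\xi'$ be the gradients of $d_t$ and $d'_t$ at the witness, as row vectors. By the chain rule,

$$\xi X=o(1),\qquad\xi'(X+jI)=o(1)\qquad(t\to\infty).$$

Both vectors have norm of order one, and $\xi\wedge\xi'=o(1)$. So $\xi'=s\xi+o(1)$ with $s$ bounded. Then $\xi'X=o(1)$, and hence $j\xi'=o(1)$, a contradiction. ∎

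Transversality bounds the measure of an intersection even for very uneven product measures.

**Lemma 4.3.** *Let $t$, $\theta$ and $K$ satisfy the conclusion of Lemma 4.2, let $\eta,\eta'<1/K$, and put*

$$S=\{x:\ 0<d_t(x)\le\eta,\ \ 0<d'_t(x+j\theta)\le\eta'\}.$$

*Let $\nu_1,\dots,\nu_r$ be probability measures on $\mathbb T$. Suppose that each has density at most $D$ and gives mass at most $D'$ to every arc of length $\eta'$. Then*

$$(\nu_1\otimes\dots\otimes\nu_r)(S)\ll\eta DD',$$

*with a constant depending only on $K$ and the families.*

*Proof.* Write $d=d_t$ and $d'=d'_t(\cdot+j\theta)$. For $i\ne k$, let $S_{ik}$ be the set of points of $S$ near which both functions are $C^1$ and at which

$$|\partial_id|>c,\qquad|\partial_id\,\partial_kd'-\partial_kd\,\partial_id'|>c .$$

For a small enough $c>0$, these sets cover $S$ up to a null set. Indeed, choose $i$ to maximise $|\partial_id|$. The vector $\partial_id\,\nabla d'-\partial_id'\,\nabla d$ then has norm bounded below, and we choose $k$ to be its largest coordinate.

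Fix all coordinates except $x_i$ and $x_k$. Let $\Pi_s$ be the projection of the curve $S_{ik}\cap\{d=s\}$ to the coordinate $x_k$. Along this curve, the derivative of $d'$ with respect to $x_k$ is bounded away from zero. Moreover, $d'$ has values in $[0,\eta']$ and takes each value $O(1)$ times, by (S2). So $\Pi_s$ consists of $O(1)$ arcs of total length $O(\eta')$, and $\nu_k(\Pi_s)\ll D'$.

For fixed $x_k$, the substitution $s=d(x)$ has derivative at least $c$ in absolute value and is $O(1)$-to-one on $S_{ik}$. The $\nu_i\otimes\nu_k$-measure of the slice is therefore

$$\ll D\int_0^\eta\nu_k(\Pi_s)\,ds\ll\eta DD'.$$

Integrating over the other coordinates completes the proof. ∎

### 4.3 The divergent case

**Step 1: fixing the depths.** Let $\theta$ be such that $\Omega_t(\theta)$ is divergent. For $\delta\in(0,1]^J$, consider the part of $\Omega_t(\theta)$ on which

$$\delta_j\le d_t^j(x+j\theta)\le2\delta_j\quad\text{for all }j\in J .$$

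By (S5), the points at which some depth is below $t^{-2}$ have volume $O(t^{-2})$. By dyadic pigeonholing, one of the parts has volume $\gg t^{-1}(\log t)^{-|J|}$.

The supremum of the widths of the parts is a semi-algebraic function of $t$. By Lemma 3.1 it is $\gg t^{-1-\kappa}$ for every $\kappa>0$, so by (S3) it is $\gg1/t$. By (S4), choose a semi-algebraic function $\delta(t)$ that attains half of this supremum. Then $\delta_j(t)\sim c_jt^{-\alpha_j}$ for rationals $\alpha_j\ge0$.

Thus, for some integer $K$, the set

$$B_t(\theta)=\{x:\ K^{-1}t^{-\alpha_j}\le d_t^j(x+j\theta)\le Kt^{-\alpha_j}\text{ for all }j\in J\}$$

has width at least $1/(Kt)$ for all $t\ge K$.

There are countably many vectors $(\alpha_j)$, so we may treat each separately. Translating the offsets, with the corresponding shifts of $n$ and $t$, changes only $K$ and the residue class $\mathcal N$. We may therefore assume that the largest exponent $\alpha$ belongs to the offset $0$. Let $\alpha'\le\alpha$ be the largest of the other exponents, attained at the offset $j'$.

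By Lemma 4.2 and (S7), it now suffices to consider a dyadic cube $O$ and constants $K$ and $c_1>0$ such that, for all $\theta\in O$ and $t\ge K$:

- $\operatorname{vol}B_t(\theta)\ge c_1/t$;
- the conclusion of Lemma 4.2 holds for $d^0_t$, $d_t^{j'}$ and the offset $j'$.

Integrate the first inequality over $O$. Since $x$ and $x+j'\theta$ are independent for uniform $(x,\theta)\in\mathbb T^{2r}$, (S5) gives $1/t\ll t^{-\alpha}t^{-\alpha'}$. Hence

$$\alpha+\alpha'\le1,\qquad\alpha'\le\tfrac12 . \tag{4}$$

**Step 2: the case $\alpha'=0$.** Here all depths at non-zero offsets are at least $1/K$. So $B_t(\theta_0)\subseteq\Omega_t(\theta)$ whenever $\theta$ is within a fixed small distance of $\theta_0$. Theorem 3.3, applied to $B_t(\theta_0)$ for finitely many $\theta_0\in O$, proves the claim.

From now on $\alpha'>0$. Implied constants may depend on $O$, $K$, $P$, the exponents and the families, but on nothing chosen below.

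**Step 3: test functions.** Define $B_t^+(\theta)\subseteq\Omega_t(\theta)$ in the same way as $B_t(\theta)$, with $2K$ in place of $K$. Fix a small $c_2>0$. Let $\varepsilon_n\le\varepsilon'_n$ be the largest powers of two not exceeding $c_2n^{-\alpha}$ and $c_2n^{-\alpha'}$ respectively.

For large $n$, cut $O$ into dyadic cubes $Q$ of side $\varepsilon'_n$, with centres $\theta_Q$. We call these the cubes of level $n$. Let $S_{n,Q}$ be the union of the dyadic cubes of side $\varepsilon_n$ that meet $B_n(\theta_Q)$.

Depth is Lipschitz, and the constraint at offset $0$ does not involve $\theta$. So, if $c_2$ is small enough,

$$S_{n,Q}+[-\varepsilon_n,\varepsilon_n]^r\subseteq B_n^+(\theta)\qquad\text{for all }\theta\in Q. \tag{5}$$

Define

$$f_{n,Q}=\frac{c_1}{n\operatorname{vol}S_{n,Q}}\,\mathbf 1_{S_{n,Q}},\qquad X_n(\theta)=f_{n,Q}(n\theta)\quad\text{for }\theta\in Q .$$

Then $0\le X_n\le1$, and $X_n(\theta)>0$ implies $n\theta\in\Omega_n(\theta)$. Since $n\varepsilon'_n\to\infty$,

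$$\int_QX_n=(1+o(1))\,\frac{c_1}{n}\operatorname{vol}Q. \tag{6}$$

**Step 4: correlations.** Let $m<n$ be large, and let $Q$ be a cube of level $n$. It lies in a cube $\tilde Q$ of level $m$. Put $f=f_{m,\tilde Q}$ and $H=\lceil n\varepsilon'_n\rceil+1$, so that $H$ has order $n^{1-\alpha'}$.

Write $\theta=(y+p)/n$ with $y\in[0,1)^r$ and $p\in\mathbb Z^r$. To cover $Q$, each coordinate of $p$ need only range over $H$ consecutive integers. Let $\mu$ be the uniform distribution on the multiset $\{pm/n:0\le p<H\}$ in $\mathbb T$. Since $f_{n,Q}$ has integral $c_1/n$,

$$\int_QX_mX_n\ll\frac{\operatorname{vol}Q}{n}\cdot R,\qquad R=\sup_{z\in\mathbb T^r}\int f(z+x)\,d\mu^{\otimes r}(x). \tag{7}$$

Let $h(\eta)$ be the largest $\mu$-mass of an arc of length $\eta$. There are two bounds on $R$:

$$R\ll\frac1m\Big(\frac{h(\varepsilon_m)}{\varepsilon_m}\Big)^r,\qquad R\ll h(\varepsilon_m)\,h(\varepsilon'_m). \tag{8}$$

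The first holds because $f$ is constant on dyadic cubes of side $\varepsilon_m$ and has integral $c_1/m$.

For the second, let $\nu$ be the convolution of $\mu$ with the uniform distribution on $[-\varepsilon_m,\varepsilon_m]$. It has density $O(h(\varepsilon_m)/\varepsilon_m)$, and gives mass $O(h(\varepsilon'_m))$ to arcs of length $O(\varepsilon'_m)$. Since $f\le1$, inclusion (5) gives

$$R\le\sup_z\nu^{\otimes r}\big(B_m^+(\theta_{\tilde Q})-z\big).$$

Now apply Lemma 4.3 to translates of $\nu$, with $\eta=2Km^{-\alpha}$ and $\eta'=2Km^{-\alpha'}$.

To estimate $h$, let $q$ be the least integer in $[1,H]$ that minimises $\|qm/n\|$. Write

$$qm-bn=k,\qquad|k|/n=\|qm/n\| .$$

Minimality gives $\gcd(q,b)=1$, and Dirichlet's theorem gives $|k|\le n/H\ll n^{\alpha'}$.

Any $q$ consecutive multiples of $m/n$ lie within $1/q$ of distinct points of a translated grid of mesh $1/q$. Hence $h(\eta)\ll\eta+1/q$.

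If $k\ne0$, the $H$ points are separated by at least $|k|/n$, so $h(\varepsilon_m)\le(1+\varepsilon_mn/|k|)/H$. By (4) we have $\varepsilon_mn/|k|\ge\varepsilon_mH\gg1$. It follows that $h(\varepsilon_m)/\varepsilon_m\ll n^{\alpha'}/|k|$.

Finally, $h(\varepsilon'_m)\le1$, and $h(\varepsilon'_m)/\varepsilon'_m\le h(\varepsilon_m)/\varepsilon_m$ by subdivision of arcs.

We use the first bound of (8) when $q\geq m^\alpha$ and the second otherwise. This gives

$$R\ll\begin{cases}1/m&\text{if }q\ge m^\alpha,\\[2pt] m^{-\alpha-\alpha'}\min\big(m^\alpha/q,\ n^{\alpha'}/|k|\big)^2&\text{if }q<m^\alpha,\ k\ne0,\\[2pt] m^{-\alpha-\alpha'}\,(m^\alpha/q)\,n^{\alpha'}&\text{if }q<m^\alpha,\ k=0.\end{cases} \tag{9}$$

Denote the right-hand side by $R(m,n)$. It does not depend on $Q$.

**Step 5: summation.** We claim that

$$\sum_{N\le m<n\le N^{3/2}}\frac{R(m,n)}{n}\ll(\log N)^2. \tag{10}$$

The pairs with $q\ge m^\alpha$ contribute at most $\sum1/(mn)\ll(\log N)^2$. For the other pairs, restrict to $m\in[M,2M)$ and $n\in[M',2M')$, where $M\le M'$ are powers of two.

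Each value of $(q,k)$ arises from $O(M)$ pairs. Indeed, $|k|\ll N^{3/4}$ by (4), while $qm\ge N$. So, for large $N$, the integer $b$ is positive and of size $O(qM/M')$. Given $q$, $b$ and $k$, the index $n$ is determined modulo $q$. This leaves $O(M'/q)$ choices for $n$, and each determines $m$.

For $u,v>0$ we have

$$\sum_{k\ge1}\min(u,v/k)^2\le\int_0^\infty\min(u,v/x)^2\,dx=2uv .$$

So, by (9), these pairs contribute

$$\ll\frac{M}{M'}\,M^{-\alpha-\alpha'}\sum_{q\le2M}\frac{M^\alpha M'^{\,\alpha'}}{q}\ll\Big(\frac{M}{M'}\Big)^{1-\alpha'}\log N .$$

Since $1-\alpha'\ge\frac12$, the sum over $M\le M'$ is $O(\log N)$. There are $O(\log N)$ values of $M'$, and (10) follows.

**Step 6: conclusion.** Let $O'\subseteq O$ be any dyadic cube, and let $Y_N$ be the sum of the $X_n$ over $n\in\mathcal N\cap[N,N^{3/2}]$. For large $N$, the cube $O'$ is a union of cubes of each level $n\ge N$. By (6), (7), (10) and $X_n^2\le X_n$,

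$$\int_{O'}Y_N\gg\operatorname{vol}O'\cdot\log N,\qquad\int_{O'}Y_N^2\ll\operatorname{vol}O'\cdot(\log N)^2 .$$

By the Cauchy–Schwarz inequality, $Y_N>0$ on at least a proportion $c_3$ of $O'$, where $c_3>0$ is independent of $O'$ and $N$.

The set of angles with infinitely many visits therefore fills at least a proportion $c_3$ of every dyadic subcube of $O$. By the Lebesgue density theorem, it has full measure in $O$. This proves Theorem 4.1. ∎

## 5 Almost periodicity and ω-regular properties

Fix a moving partition. For $\delta>0$, let

$$W_t^\delta=\{g\in G:\ \operatorname{dist}(g,U^{\chi(t,g)})\ge\delta\}.$$

Here $\mathbb Z/P$ is embedded in $\mathbb C$ as the $P$-th roots of unity, and the distance to the empty set is infinite. Thus $W_t^\delta$ is the set of points that produce a letter far from its limiting region.

Call the partition *tight* if $\sum_n\operatorname{vol}W_n^\delta<\infty$ for every $\delta>0$. By Corollary 3.2, applied to each component of $G$, tightness is expressed by a first-order sentence. It is therefore decidable.

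For a pattern $w=w_0\cdots w_L$, put $U(w)=\bigcap_j(U^{w_j}-j\gamma)$.

**Theorem 5.1.** *If the partition is tight, then for almost every $\theta$ the word $\sigma(\theta)$ is almost periodic, and its recurrent patterns are those with $U(w)\ne\emptyset$. If it is not tight, then $\sigma(\theta)$ is almost periodic for almost no $\theta$.*

The proof needs a transversality statement for any number of offsets.

**Lemma 5.2.** *Let $U_0,\dots,U_L\subseteq\mathbb T^r$ be open and semi-algebraic. For almost every $\theta$, if $\bigcap_j(\overline{U_j}-j\theta)$ is non-empty, then so is $\bigcap_j(U_j-j\theta)$.*

*Proof.* By (S4), triangulate $\mathbb T^r$ compatibly with the $U_j$, and partition each open simplex into finitely many semi-algebraic $C^1$ submanifolds. We call these *strata*.

A stratum $Z$ that meets $\overline{U_j}$ lies in the closure of an open simplex of $U_j$. Moving towards the barycentre of that simplex gives a continuous map $\psi:Z\times[0,1]\to\mathbb T^r$ with $\psi(z,0)=z$ and $\psi(z,s)\in U_j$ for $s>0$.

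We first claim that almost every $\theta$ has the following property: whenever $x+j\theta$ lies in a stratum $Z_j$ for each $j$, the normal spaces of the $Z_j$ at these points are linearly independent.

For given strata, the angles where this fails form a semi-algebraic set. If that set had positive measure, (S4) would give a $C^1$ choice of witness $x(\theta)$ on an open set. Let $X$ be its Jacobian matrix. Since $x(\theta)+j\theta$ remains in $Z_j$, every normal vector $\xi$ of $Z_j$ satisfies $\xi X=-j\xi$. So the normal spaces lie in distinct left eigenspaces of $X$, and are independent. This contradiction proves the claim.

Fix such a $\theta$ and a point $x\in\bigcap_j(\overline{U_j}-j\theta)$. We move $x$ into the open sets one at a time. Suppose that $x+j\theta\in U_j$ for $j<i$, and that $x+j\theta\in Z_j\subseteq\overline{U_j}$ for $j\ge i$.

Near $x$, the set $\bigcap_{j>i}(Z_j-j\theta)$ is the zero set of a $C^1$ map $\Phi$ to some $\mathbb R^c$, formed from local equations of the strata. By the claim, the restriction of $\Phi$ to $Z_i-i\theta$ is a submersion at $x$. So there is an arbitrarily small closed $c$-dimensional disc through $x$ in $Z_i-i\theta$ that $\Phi$ maps homeomorphically onto a ball about $0$.

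Push this disc slightly into $U_i-i\theta$ using $\psi$. By Brouwer's theorem, $\Phi$ still has a zero on the pushed disc. This zero lies in $U_i-i\theta$ and satisfies the conditions for $j>i$. It is close to $x$, so the open conditions for $j<i$ persist. Induction on $i$ completes the proof. ∎

*Proof of Theorem 5.1.* We may assume that $1,\theta_1,\dots,\theta_r$ are linearly independent over $\mathbb Q$. Then translation by $\gamma$ on $G$ is minimal and its orbits are equidistributed. This has two consequences.

1. *If $U(w)\ne\emptyset$, then $w$ occurs with bounded gaps.* As in [2, Section 3.2], the orbit enters any small ball with closure in $U(w)$ with bounded gaps. Every sufficiently late visit produces $w$.
2. *If $U(w)=\emptyset$, then the occurrences of $w$ have density zero.* Take an open set $V$ of measure close to one whose closure lies in $\bigcup_aU^a$. At every sufficiently late occurrence of $w$, one of the points $(n+j)\gamma$ lies outside $V$.

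Suppose the partition is tight. By the Borel–Cantelli lemma, $\operatorname{dist}(n\gamma,U^{\sigma_n})\to0$ for almost every $\theta$. Let $w$ recur, and let $g$ be a limit point of $n\gamma$ along its occurrences. Then $g+j\gamma\in\overline{U^{w_j}}$ for all $j$. Lemma 5.2, applied in the relevant components of $G$, gives $U(w)\neq\emptyset$. There are countably many patterns, so together with item 1 this proves the first assertion.

Now suppose the partition is not tight. By Theorem 3.3, for almost every $\theta$ there is $\delta>0$ such that $n\gamma\in W_n^\delta$ infinitely often. Pass to a subsequence of these $n$ along which:

- $\sigma_n$ is a fixed letter $a$;
- $n\gamma$ tends to a point $g_0\notin\overline{U^a}$;
- the suffixes $\sigma_n\sigma_{n+1}\cdots$ tend to a word $b_0b_1\cdots$, necessarily with $b_0=a$.

Assume that $\sigma(\theta)$ is almost periodic. Every prefix $w$ of the limit word recurs, so $U(w)\ne\emptyset$ by item 2. By compactness, there is $g_1$ with $g_1+j\gamma\in\overline{U^{b_j}}$ for all $j$.

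Put $h=g_1-g_0$. Whenever $g_0+j\gamma\in U^a$ we have $b_j=a$, and so $g_0+j\gamma+h\in\overline{U^a}$. Such points $g_0+j\gamma$ are dense in $U^a$, whence $\overline{U^a}+h\subseteq\overline{U^a}$.

In a compact group, $-h$ is a limit of positive multiples of $h$. So $\overline{U^a}-h\subseteq\overline{U^a}$ as well. Since $g_1\in\overline{U^a}$, we obtain $g_0\in\overline{U^a}$, a contradiction. ∎

To conclude, we use the algorithm of [2, Section 5] in the form given by Vahanwala.

**Theorem 5.3** ([20, Theorem 11])**.** *Given a prefix-independent ω-regular language $\mathcal L$ and an oracle for the set of recurrent patterns of an almost periodic word, one can decide whether the word belongs to $\mathcal L$.*

*Proof of Theorem 1.3.* The first assertion follows from Theorem 5.1 and the decidability of tightness.

In the tight case, for almost every $\theta$, a pattern $w$ recurs exactly when $\theta$ lies in the computable semi-algebraic set $\{\theta:U(w)\neq\emptyset\}$. Almost every $\theta$ avoids the boundaries of all these sets. For such $\theta$, membership is decided by refining the approximation until its error box lies inside the set or inside its complement. This supplies the oracle for Theorem 5.3. ∎

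A family of simple LRS is tight, because its sets $W_t^\delta$ are null. For $1-n+n\cos2\pi n\theta$, the set $U^+$ is empty while "$+$" is produced on an arc of length about $t^{-1/2}$. So this family is not tight, in agreement with [2].

## 6 Exceptional angles

The restriction to almost all angles is needed for both answers of the algorithm, even among irrational angles.

**Example 6.1.** Let $u_n(\theta)=n^2(1-\cos2\pi n\theta)-1$. The target for "$-$" has width of order $1/t$, so almost no member of this family is ultimately positive. For the golden ratio, however, $\liminf n\|n\theta\|=1/\sqrt5$. Hence $\liminf u_n(\theta)=2\pi^2/5-1>0$.

**Example 6.2.** Let $u_n(\theta)=n^3(1-\cos2\pi n\theta)-1$. The width has order $t^{-3/2}$, so almost every member is ultimately positive. If $\theta$ is a Liouville number, there are infinitely many negative terms.

For these exceptional angles $e(\theta)$ is transcendental, by the Gelfond–Schneider theorem and Baker's theorem respectively. Logarithms of algebraic numbers are widely expected to have typical approximation properties, which suggests the following.

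**Conjecture 6.3.** If $e(\theta_1),\dots,e(\theta_r)$ are algebraic and multiplicatively independent, then a letter occurs finitely often in $\sigma(\theta)$ if and only if the algorithm of Theorem 1.1 outputs "finite".

By Section 2, this would make Ultimate Positivity decidable for all real algebraic LRS. We have not proved it. For the families $n^2(1-\cos2\pi n\theta)-c$ with rational $c>0$, it already contains the open assertion that such a $\theta$ has unbounded partial quotients.

## 7 Extensions

### 7.1 Several sequences and semi-algebraic predicates

Consider families $u^{(1)},\dots,u^{(m)}$ with the same angles, and semi-algebraic sets $S_1,\dots,S_k\subseteq\mathbb R^m$ defined over the algebraic numbers. Following [2], the *zone description* records at each position $n$ which of the sets contain $(u^{(1)}_n,\dots,u^{(m)}_n)$.

**Theorem 7.1.** *Theorems 1.1, 1.2 and 1.3, with their restriction to almost all angles, hold for the letters and patterns of zone descriptions.*

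*Proof.* Sums and products of families are families. By (S1), the zone description is therefore a letter-to-letter image of a product of sign descriptions of families.

Moving partitions are closed under products: pass to a common period and intersect the sets $U^a$. They are closed under letter-to-letter images: take unions of the sets $U^a$. So Lemma 2.2 holds for zone descriptions. Sections 3–5 use nothing else about the family. ∎

### 7.2 Linear loops

Consider the loop $\mathbf v\leftarrow M\mathbf v$, where the invertible matrix $M$ and the initial vector are real algebraic. Write the eigenvalues as $\Lambda_i\,e(k_i\cdot\theta^*)$, as in Section 2. On the corresponding generalised eigenspace, $M$ acts as $\Lambda_i\,e(k_i\cdot\theta^*)(I+N_i)$ with $N_i$ nilpotent.

Replacing $\theta^*$ by $\theta$ gives a real matrix $M_\theta$. For almost every $\theta$, it has the same eigenvectors, Jordan block sizes and moduli of eigenvalues as $M$. The coordinates of $M_\theta^n\mathbf v$ are families.

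Theorem 7.1 therefore applies to these loops, with the initial vector and the predicates held fixed and with no assumption of diagonalisability. In particular, given a semi-algebraic target, the orbit visits it infinitely often either for almost every $\theta$ or for almost no $\theta$, and we can decide which.

## References

[1] S. Akshay, H. Bazille, B. Genest, M. Vahanwala. On robustness for the Skolem, Positivity and Ultimate Positivity problems. *Log. Methods Comput. Sci.*, 2024.

[2] S. Almagor, T. Karimov, E. Kelmendi, J. Ouaknine, J. Worrell. Deciding ω-regular properties on linear recurrence sequences. POPL 2021; arXiv:2010.14432.

[3] J. P. Bell, S. Gerhold. On the positivity set of a linear recurrence sequence. *Israel J. Math.* 157, 2007.

[4] V. Beresnevich, D. Dickinson, S. Velani. Measure theoretic laws for lim sup sets. *Mem. Amer. Math. Soc.* 179, 2006.

[5] V. Berthé, T. Karimov, J. Nieuwveld, J. Ouaknine, M. Vahanwala, J. Worrell. The monadic theory of toric words. arXiv:2311.04895.

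[6] J. Bochnak, M. Coste, M.-F. Roy. *Real Algebraic Geometry*. Springer, 1998.

[7] G. Comte, J.-M. Lion, J.-P. Rolin. Nature log-analytique du volume des sous-analytiques. *Illinois J. Math.* 44, 2000.

[8] H. Davenport. On a principle of Lipschitz. *J. London Math. Soc.* 26, 1951.

[9] L. van den Dries. *Tame Topology and O-minimal Structures*. Cambridge University Press, 1998.

[10] A. Tarski. *A Decision Method for Elementary Algebra and Geometry*. University of California Press, 1951.

[11] G. Harman. *Metric Number Theory*. Oxford University Press, 1998.

[12] K. He, W. Jian. Effective noncancellation and positivity for simple linear recurrences. arXiv:2612.20630.

[13] T. Karimov, E. Kelmendi, J. Nieuwveld, J. Ouaknine, J. Worrell. The power of Positivity. LICS 2023.

[14] E. Kelmendi. Computing the density of the positivity set for linear recurrence sequences. LICS 2022.

[15] G. Michaud, F. A. Ramírez. Toward Khintchine's theorem with a moving target: extra divergence or finitely centered target. Preprint, 2025.

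[16] E. Neumann. Decision problems for linear recurrences involving arbitrary real numbers. *Log. Methods Comput. Sci.*, 2021.

[17] J. Ouaknine, J. Worrell. Positivity problems for low-order linear recurrence sequences. SODA 2014.

[18] J. Ouaknine, J. Worrell. Ultimate Positivity is decidable for simple linear recurrence sequences. ICALP 2014.

[19] W. M. Schmidt. Metrical theorems on fractional parts of sequences. *Trans. Amer. Math. Soc.* 110, 1964.

[20] M. Vahanwala. Model checking for noisy toric words. arXiv:2610.23463.

[21] Y. Yomdin, G. Comte. *Tame Geometry with Application in Smooth Analysis*. Lecture Notes in Mathematics 1834, Springer, 2004.

[22] The Skolem problem in arbitrary order and positivity for simple recurrences. arXiv:2612.33319.

## Appendix A. Semi-algebraic sets

A *semi-algebraic family* consists of the fibres of a single semi-algebraic set over a parameter space. Real coefficients are allowed, except in statements about algorithms, where coefficients are algebraic. Facts (S2)–(S4) can be found in [6, 9].

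**(S1)** Sets defined by first-order formulas over the real field are semi-algebraic. Quantifier elimination is effective, and sentences are decidable [10].

**(S2)** The members of a semi-algebraic family have a bounded number of connected components. One-variable functions in a semi-algebraic family are monotone and $C^1$ on each of a bounded number of pieces.

**(S3)** As $t\to\infty$, a semi-algebraic function of $t$ is eventually zero or asymptotic to $ct^{\alpha}$, with $c\ne0$ and $\alpha\in\mathbb Q$.

**(S4)** A semi-algebraic family of non-empty sets has a semi-algebraic choice function. A semi-algebraic function on an open set is $C^1$ outside a nowhere dense semi-algebraic set. Every semi-algebraic set is a finite disjoint union of semi-algebraic $C^1$ submanifolds. A compact semi-algebraic set has a semi-algebraic triangulation compatible with any finitely many semi-algebraic subsets.

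**(S5)** For $A\subseteq\mathbb T^r$ in a fixed semi-algebraic family, the $\eta$-neighbourhood of $\partial A$ has volume $O(\eta)$, uniformly in $A$ [21, Chapter 5].

**(S6)** For a one-parameter semi-algebraic family $A_t\subseteq\mathbb T^r$, the volume of $A_t$ is eventually zero or asymptotic to $ct^{-\alpha}(\log t)^k$, with $c>0$, $\alpha\in\mathbb Q$ and $k\in\mathbb N$. Indeed, in angular coordinates the family is globally subanalytic. By [7], its volume is a polynomial in globally subanalytic functions of $t$ and their logarithms, and these functions have Puiseux expansions at infinity.

**(S7)** If a subset of $\mathbb T^r$ is covered by countably many semi-algebraic sets, then almost every one of its points lies in a dyadic cube contained in one of them. This holds because the boundary of a semi-algebraic set is null.
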